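# A projection algorithm that is Fejér monotone up to a constant, and a characterization of superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a projection algorithm for variational inequalities in superreflexive Banach spaces. If the operator is continuous and the dual variational inequality is solvable, then the iterates converge strongly to a solution and satisfy $\|x^n-z\|\le\Lambda\|x^m-z\|$ for all $m\le n$ and every dual solution $z$. The constant $\Lambda$ depends only on the space, and neither monotonicity nor a Bregman function is required. Conversely, a Banach space is superreflexive if some deterministic method, using finitely many evaluations per iteration, has these two properties for all solvable smooth convex minimization problems on its finite-dimensional subspaces. Our constant is very large, and the algorithm stores all of its cuts.

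**MSC:** 47J20; 47J25; 46B20; 90C25

**Keywords:** Variational inequalities; Projection algorithm; Fejér monotonicity; Superreflexive spaces; Strong convergence

## 1 Introduction

Let $\mathbb B$ be a real Banach space, $C\subset\mathbb B$ a nonempty closed convex set, and $T:\mathbb B\to\mathbb B^*$ a continuous operator. The problem $VI(T,C)$ asks for $x^*\in C$ such that
$$\langle T(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$
We write $S$ for its solution set and
$$S_D=\{z\in C:\langle T(y),y-z\rangle\ge0\text{ for all }y\in C\}$$
for the set of dual solutions. Continuity gives $S_D\subset S$, with equality for pseudomonotone operators. Conditions ensuring $S_D\ne\emptyset$ for quasimonotone operators are collected in [1].

The double projection method of Solodov and Svaiter [2] separates the current iterate from $S_D$ by a hyperplane and then projects. In Hilbert space it is Fejér monotone: $\|x^k-z\|$ never increases for $z\in S_D$. Thus an iterate that comes close to $z$ stays close, even though the method cannot recognize that this has happened. Following Iusem and Nasri [3], Zheng [4] transferred the method to Banach spaces by means of a Bregman distance $D_g$, aiming to keep this stability and to add strong convergence. There are two obstacles.

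The first is that stability is then measured by $D_g$ and not by the norm. A two-sided estimate $D_g(x,y)\asymp\|x-y\|^2$ would repair this. But such an estimate forces type 2 and cotype 2, so it is available only in spaces isomorphic to a Hilbert space [5].

The second is that Fejér monotonicity does not imply strong convergence [6–8]. The proof of [4, Theorem 4.3] infers $\langle g'(x^{k_i}),x^*-x^{k_i}\rangle\to0$ from $x^{k_i}\rightharpoonup x^*$. This inference fails for an orthonormal sequence, and we do not use that theorem. The usual remedy is to project the starting point onto shrinking sets [9, 10], which sacrifices stability even in the plane. The point of $K_1=\{u_1\ge1\}$ nearest to the origin is $(1,0)$. For $K_2=K_1\cap\{u_1+tu_2\ge1+t^2\}$ it is $(1,t)$, although $K_2$ contains a point within $t^2$ of $(1,0)$.

We ask in which Banach spaces strong convergence can be combined with the estimate
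$$\|x^n-z\|\le\Lambda\|x^m-z\|\quad\text{for all }m\le n\text{ and }z\in S_D.\tag{2}$$
By a *method* we mean a deterministic procedure that knows $\mathbb B$, $C$ and $x^0\in C$, and evaluates $T$ at finitely many points between consecutive iterates. If $T=f'$, it may also evaluate $f$ there. A sequence that terminates is continued as a constant.

**Theorem 1.1** *For a real Banach space $\mathbb B$, the following are equivalent.*

(i) *$\mathbb B$ is superreflexive.*

(ii) *There are a constant $\Lambda$ and a method whose iterates satisfy (2) and converge strongly to a point of $S$, for all $C$, $x^0$ and continuous $T$ with $S_D\neq\emptyset$.*

(iii) *There are a constant $\Lambda$ and a method with these properties whenever $C$ is a finite-dimensional subspace, $S\ne\emptyset$, and $T$ is the 1-Lipschitz derivative of a convex function.*

Statement (ii) covers all $L^p$ with $1<p<\infty$. It also covers every space allowed in [4], since the kernels used there exist only in superreflexive spaces [11]. To our knowledge, the estimate (2) was not previously available for a convergent method in general $L^p$ spaces, and the characterization is new. We also obtain a dimension-free polynomial bound on the number of deep cuts, and linear convergence for unconstrained Lipschitz problems with an error bound.

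The accumulation of cuts comes from Ye and He [1]; see also [12]. Choosing points online from nested convex sets is the model of nested convex body chasing [13], where the quantity studied is path length. Section 5 uses James's description of superreflexivity and the resisting oracle idea of Nemirovski and Yudin [14]. The new ingredients are the selection rule of Section 3 and the recursive adversary of Section 5.

## 2 Preliminaries

We write $B(q,R)$ for a closed ball and $d(x,K)$ for the distance from $x$ to $K$.

**Lemma 2.1** (Enflo [15], James [16]) *A superreflexive space has an equivalent uniformly convex norm. If $\mathbb B$ is not superreflexive, then for every $n$ there are $e_0,\dots,e_n$ in the unit ball of $\mathbb B$ and $e_0^*,\dots,e_n^*$ in that of $\mathbb B^*$ such that $\langle e_k^*,e_i\rangle$ equals $1/2$ for $k\le i$ and $0$ for $k>i$.*

An equivalent norm only changes the constant in (2). Until the end of Section 4 we therefore assume that the norm is uniformly convex, with modulus $\delta$. Thus
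$$u,u'\in B(q,R),\quad\|u-u'\|\ge\theta R\quad\Longrightarrow\quad\Big\|\frac{u+u'}2-q\Big\|\le(1-\delta(\theta))R .$$
The point of a nonempty closed convex set $K$ nearest to $q$ is denoted by $P_Kq$. Fix $\varepsilon$ such that $1/\varepsilon\ge100$ is an integer and $3\varepsilon\le\delta(1/10)$.

**Lemma 2.2** *Let $K$ be convex and $d(q,K)>(1-2\varepsilon)R$. If $u,u'\in B(q,R)$ are both within $\varepsilon R$ of $K$, then $\|u-u'\|<R/10$.*

*Proof* Their midpoint is within $\varepsilon R$ of $K$, so its distance from $q$ exceeds $(1-3\varepsilon)R$. □

**Lemma 2.3** *Let $p_1,p_2,\dots\in B(q,R)$ be the nearest points to $q$ in a decreasing sequence of closed convex sets, and let $0<\theta\le1$. At most $2/(\theta\delta(\theta))$ indices $\nu$ satisfy $\|p_{\nu+1}-p_\nu\|>\theta R$.*

*Proof* The numbers $r_\nu=\|p_\nu-q\|\le R$ are nondecreasing. For an index as stated, $r_{\nu+1}\ge\theta R/2$. The midpoint of $p_\nu$ and $p_{\nu+1}$ belongs to the $\nu$th set, so $r_\nu\le(1-\delta(\theta))r_{\nu+1}$. Hence $r_{\nu+1}-r_\nu\ge\theta\delta(\theta)R/2$. □

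**Definition 2.1** A *selection rule* starts from $x^0\in K_0$, receives nonempty closed convex sets $K_0\supset K_1\supset\cdots$ one at a time, and chooses $x^k\in K_k$ before seeing $K_{k+1}$. It is *$\Lambda_0$-stable* if always
$$\|x^n-x^m\|\le\Lambda_0\,d(x^m,K_n)\quad\text{for }m\le n.\tag{3}$$

## 3 Algorithm and feasibility analysis

**Algorithm 3.1** Choose $x^0\in C$ and $\gamma,\sigma\in(0,1)$. Put $K_0=C$ and $k=0$.

*Step 1.* Choose $w^k$ maximizing $\langle T(x^k),x^k-w\rangle$ over $w\in C\cap B(x^k,1)$, and call the maximum $r_k$. If $r_k=0$, stop.

*Step 2.* Let $\alpha_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y^k=x^k+\alpha_k(w^k-x^k)$ satisfies $\|T(y^k)-T(x^k)\|_*\le\sigma r_k$.

*Step 3.* Put $H_k=\{u:\langle T(y^k),u-y^k\rangle\le0\}$ and $K_{k+1}=K_k\cap H_k$. Obtain $x^{k+1}\in K_{k+1}$ from Algorithm 3.2 below.

*Step 4.* Increase $k$ by one and go to Step 1.

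**Lemma 3.1** *Steps 1 and 2 are well defined, $r_k=0$ implies $x^k\in S$, and $S_D\subset K_k$ for all $k$. If $r_k>0$, then*
$$d(x^k,H_k)\ge\frac{(1-\sigma)\alpha_kr_k}{2\|T(x^k)\|_*}.\tag{4}$$

*Proof* The first assertions follow from weak compactness, continuity, convexity of $C$ and the definition of $S_D$. Step 2 gives $\langle T(y^k),x^k-y^k\rangle\ge(1-\sigma)\alpha_kr_k$ and $\|T(y^k)\|_*\le2\|T(x^k)\|_*$, which imply (4). □

The selection rule moves a point $x$ inside a shrinking set $K$ and works on many scales. A *hold* keeps $x$ in a ball until $K$ has almost left that ball. It steers by *strokes* on the next finer scale, each of which moves $x$ inside a narrow cone. The cones must have exactly the same aperture on every scale, since any loss would accumulate. A stroke may therefore spend on its own steering only a margin that it has already earned. Its *ramp* builds this margin, starting from the finest scale.

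Put
$$\tau=\frac\varepsilon4,\quad\beta=\frac\varepsilon{20},\quad V=\frac{32}\varepsilon,\quad M=20V,\quad\theta_0=\frac{\tau\varepsilon}{4V},\quad N_0=1+\Big\lceil\frac2{\theta_0\delta(\theta_0)}\Big\rceil,\quad s=N_0M^6 .$$
For a *level* $j\in\mathbb Z$, put $\rho_j=s^{-3j}$ and $W_j=4M\rho_j$. These choices give
$$\max\{6M^4\rho_{j+1},\,(2N_0+1)W_{j+1}\}\le\frac{\varepsilon\rho_j}{160},\qquad\frac{4(V+1)}s\le\frac\varepsilon2,\qquad\frac{\tau M^4}V\ge M^2.\tag{5}$$

**Algorithm 3.2** (selection rule) The global variables are $x$, $K$ and the finest level $J$, initially $x^0$, $K_0$ and $0$. The main program calls $\mathrm{Reset}_j(M\rho_j)$ for $j=0,-1,-2,\dots$. It is executed in rounds.

*Rounds.* Round $k+1$ begins when $K_{k+1}$ is revealed. If $x^k\in K_{k+1}$, output $x^{k+1}=x^k$. Otherwise increase $J$, by at least one and so far that $\beta\rho_J<d(x^k,K_{k+1})$, and resume the program. At the instruction *wait*, if $K=K_{k+1}$, output $x^{k+1}=x$ and suspend the program. If not, continue after replacing $K$ by
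$$K\cap\{u:d(u,K_{k+1})\le(d(x,K_{k+1})-\beta\rho_J)_+\}.\tag{6}$$

$\mathrm{Hold}_j(q,R)$. Repeat the following instructions.

1. If $j=J$, move $x$ to $P_Kq$.
2. If $d(q,K)>(1-\varepsilon)R$, return.
3. If $j=J$, wait. Otherwise call $\mathrm{Step}_{j+1}(P_Kq)$.

$\mathrm{Reset}_j(R)$. Call $\mathrm{Hold}_j(q,R)$, where $q$ is the current position. If $R>\rho_j/10$, halve $R$ and repeat. Otherwise return.

$\mathrm{Step}_j(p)$. Put $a=x$ and $L=\|p-a\|$. If $L\le M^4\rho_j$, call $\mathrm{Reset}_j(3M^4\rho_j)$ and return. Otherwise the step is a *leg*. Put $v=V(p-a)/L$, call $\mathrm{Reset}_j(M\rho_j)$, call $\mathrm{Stroke}_j(v)$ $8M$ times, and finally call $\mathrm{Reset}_j(M\rho_j)$.

A stroke *belongs* to the leg that supplied its vector $v$. The leg is *valid* while $d(p,K)\le\tau L/V$. Validity is tested just before and just after each stroke belonging to the leg, of whatever level. If a test fails, all active strokes belonging to the leg are *abandoned*, and the leg jumps to its closing reset. A stroke is *completed* if it ends and passes the test.

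$\mathrm{Stroke}_j(v)$. Put $b=x$ and $q=b+\rho_jv$. The stroke has a clock $t$, initially $0$. The clocks of the strokes that it calls directly are added to $t$ as they run.

1. If $j=J$, simultaneously set $t=\rho_j$ and move $x$ to $P_Kq$, and go to 3. Otherwise call $\mathrm{Stroke}_{j+1}(v)$ repeatedly until $t\ge\rho_j$.
2. (Ramp.) Let $J_0$ be the current value of $J$. Move $x$ to $x+\lambda(P_Kq-x)$, where $\lambda=2(N_0+1)W_{J_0}/(\varepsilon\rho_j)\le1$. Then, for $i=J_0,J_0-1,\dots,j+2$, perform the *batch* $i$. It consists of $s^2$ groups, and each group consists of $s^2$ calls of $\mathrm{Step}_i(P_Kq)$ followed by one call of $\mathrm{Stroke}_{i-1}(v)$. Before the initial move and before each step, leave the ramp if $d(q,K)>(1-\varepsilon)\rho_j$.
3. Call $\mathrm{Hold}_j(q,\rho_j)$.
4. If $j<J$, call $\mathrm{Stroke}_{j+1}(v)$.

Nearest points always refer to the current $K$. Every hold of level $j$ has $\rho_j/20\le R\le3M^4\rho_j$. Apart from the instant after (6), $x$ lies in $K$.

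**Lemma 3.2** *The following hold throughout the execution.*

(i) *A hold called by a reset keeps $x$ in $B(q,R)$. Hence $\mathrm{Reset}_j(R)$ stays within $2R$ of its starting point.*

(ii) *During a stroke of level $j$,*
$$\|x-b-tv\|\le t\le(1+4/s)\rho_j.\tag{7}$$
*At the end of a completed stroke, $t\ge\rho_j$ and $d(q,K)>(1-\varepsilon)\rho_j$.*

(iii) *During a leg of level $j$, let $t$ be the sum of the clocks of its strokes of level $j$. Then*
$$x=a+tv+e,\qquad\|e\|\le t+W_j,\qquad t\le16M\rho_j.\tag{8}$$
*If no validity test fails, then finally $t\ge2W_j$. While the leg is valid, every position $y$ that it has visited satisfies*
$$d(y+t'v,K)\le d(y,K)+2\tau t'\qquad(0\le t'\le2\rho_j).\tag{9}$$

*In particular, a stroke of level $j$ stays within $2(V+1)\rho_j$ of its starting point, and a step of level $j$ within $6M^4\rho_j$.*

*Proof* We use induction on the number of operations performed. For each operation we proceed from the innermost active call outwards.

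*Legs.* Statements (i) and (ii) for the calls made by a leg give (8) and the lower bound on $t$. Thus $\|y-a\|\le M^2\rho_j$. Put $t^*=L/V$, so that $t^*v=p-a$, $t^*\ge16M\rho_j$ and $\tau t^*\ge M^2\rho_j$. Then
$$y+t'v=\Big(1-\frac{t'}{t^*}\Big)y+\frac{t'}{t^*}(p+y-a),$$
and validity gives $d(p+y-a,K)\le2\tau t^*$. Convexity of $d(\cdot,K)$ proves (9).

*The effect of one step.* Consider a hold or a ramp of level $j$ with data $(q,R)$, where $R=\rho_j$ for a ramp. Let $A$ be a ball of radius at most $2R$ containing $B(q,(1-\varepsilon/2)R)$. Define the *margin* $D(u)$ as the radius of $A$ minus the distance from $u$ to its centre, and put $D^*=\min\{D,\varepsilon R/8\}$. The function $D$ is concave and 1-Lipschitz.

Suppose that $\mathrm{Step}_i(p)$, with $i>j$ and $p=P_Kq$, is called from $a\in A$. Since $d(q,K)\le(1-\varepsilon)R$, we have $D(p)\ge\varepsilon R/2$. Call the step *bad* if $d(p,K)>\theta_0R$ at its end. We claim that
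$$\begin{aligned}D^*(x)&\ge D^*(a)-W_i&&\text{during the step},\\ D^*(x)&\ge\min\{D^*(a)+W_i,\ \varepsilon R/8\}&&\text{at its end, unless it is bad}.\end{aligned}\tag{10}$$
If $D(a)>\varepsilon R/4$, this follows from $\|x-a\|\le6M^4\rho_i\le\varepsilon R/8$. Otherwise $\varepsilon R/4\le L\le4R$, so the step is a leg. By (8) and concavity,
$$D(x)\ge D(a)+\frac{tV}L\cdot\frac{\varepsilon R}4-t-W_i\ge D(a)+t-W_i .$$
If no test fails, then finally $t\ge2W_i$. If a test fails, then $d(p,K)>\tau L/V\ge\theta_0R$, so the step is bad. This proves (10).

By Lemma 2.3, each hold and each ramp has at most $N_0$ bad steps. Consequently:

(∗) A hold of level $j<J$ that starts or resumes its loop with $D^*(x)\ge(N_0+1)W_{j+1}$ keeps $x$ in $A$.

*Holds of level $J$.* At a wait we have $x=P_Kq$ and $d(q,K)\le(1-\varepsilon)R$. The set (6) contains a point within $\beta\rho_J\le\varepsilon R$ of $x$, found by moving towards $P_{K_{k+1}}x$. Thus the next nearest point to $q$ lies in $B(q,R)$. If instead the round ends and $J$ later increases, the hold resumes with $D^*(x)=\varepsilon R/8$ for $A=B(q,R)$, and (∗) applies by (5). A hold called by a reset starts at $q$, with the same value of $D^*$. This proves (i).

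*Strokes.* If a stroke starts at level $J$, then (9) gives $d(q,K)\le2\tau\rho_j$. Its first move therefore satisfies (7), and the preceding paragraph applies to its hold.

In general, measure the margin in the moving ball $A=B(b+tv,t)$. By (7) and the triangle inequality, during a directly called stroke this margin never falls below its value at the start of that call. Each such call adds at most twice its own scale to $t$. Hence
$$t\le\rho_j+4\rho_{j+1}+2s^2\sum_{i\ge j+1}\rho_i\le(1+4/s)\rho_j .$$
Once $t\ge\rho_j$, (5) gives
$$B(q,(1-\varepsilon/2)\rho_j)\subset B(b+tv,t)\subset B(q,(1+\varepsilon)\rho_j),\tag{11}$$
so (10) applies to the ramp.

By concavity, the initial move of the ramp gives $D^*\ge(N_0+1)W_{J_0}$. Suppose that batch $i$ starts with $D^*\ge(N_0+1)W_i$. By (10), the margin stays nonnegative during the batch. After its $s^4$ steps,
$$D^*\ge\min\{(s^4-N_0)W_i,\ \varepsilon\rho_j/8\}-N_0W_i\ge(N_0+1)W_{i-1}.$$
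Thus a ramp that runs to its end provides the hypothesis of (∗). If the ramp is left early, the hold returns without moving. This proves (7). The last assertion of (ii) holds because the hold has returned. □

We record a fact that will be used repeatedly. A reset begins with a hold centred at $x\in K$. If its level is less than $J$, that hold immediately calls a reset of the next level. Therefore:

(∗∗) If $j\le l\le J$, a reset of level $j$ begins, before any movement or wait, with a reset of level $l$.

**Lemma 3.3** *Each round of Algorithm 3.2 ends after finitely many operations, with $x^{k+1}\in K_{k+1}$.*

*Proof* Each use of (6) lowers the bound on the distance from $K_{k+1}$ by $\beta\rho_J$, so $K=K_{k+1}$ after finitely many waits. It remains to see that the next wait is always reached. By (∗∗), starting a reset or a step leads to a wait. If neither is started and no wait occurs, then active holds return, and every stroke makes only finitely many calls, all of levels at most $J$. Control then returns to the main program, which starts a reset. □

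## 4 The convergence of the algorithm

A *block* of level $l$ is a reset or a stroke of level $l$. Blocks of one level do not overlap in time. The intervals before and between them are *gaps*, and blocks and gaps together are the *periods* of level $l$. All constants in this section depend only on $\delta$.

**Lemma 4.1** *From any moment at which $J>l$ onwards, the following hold.*

(i) *The positions in a gap of level $l$ form a set of diameter at most $\rho_l/100$. For any period of level $l$, the diameter is at most $12M^4\rho_l$.*

(ii) *An abandoned stroke of level $l$ is followed at once by a reset of level $l$. Two consecutive blocks that are strokes belong to the same leg.*

(iii) *Each period of level $l$ contains at most $N_1$ blocks of level $l+1$, where $N_1$ is a constant.*

*Proof* (i) Outside blocks of level $l$, the point moves only in two situations. One is during the initial resets of the main program that have level greater than $l$; these move it by at most $4M\rho_{l+1}$. The other is during a ramp of level $j<l$, in its initial move, in its batches $i\ge l+2$, or in the steps of its batch $l+1$.

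A group in batch $l+1$ ends with a stroke of level $l$. If the ramp is left early, a stroke of level $j+1\le l$ follows. If a validity test fails, a reset of level at most $j$ follows. Each of these calls opens a block of level $l$ at once. Hence a gap contains at most one initial move, the subsequent batches $i\ge l+2$, and $s^2$ steps of level $l+1$. By Lemma 3.2, their displacements add up to at most
$$s\rho_{l+1}+\sum_{i\ge l+2}\big(6M^4s^4\rho_i+2(V+1)s^2\rho_{i-1}\big)+6M^4s^2\rho_{l+1}\le\frac{7M^4}s\rho_l\le\frac{\rho_l}{200}.$$
The bound for blocks follows from Lemma 3.2.

(ii) An abandoned stroke is followed by the closing reset of its leg, which has level at most $l$. If two strokes of level $l$ belong to different legs, one of these legs begins or ends between them, with a reset of level at most $l$. In both cases apply (∗∗).

(iii) In view of the description of gaps in (i), it suffices to bound the number of steps in a hold of level $l$. Put $\rho=\rho_{l+1}$, and let $p_\nu$ and $L_\nu\le4R$ be the target and the value of $L$ in its $\nu$th step. By Lemma 2.3, only boundedly many $\nu$ satisfy $\|p_{\nu+1}-p_\nu\|>\rho$.

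For any other step that has a successor, $d(p_\nu,K)\le\rho$ throughout. Such a step cannot be a reset of radius $3M^4\rho$, because the first hold of that reset would not return. It is therefore a leg, and it stays valid. By (8), it reduces the distance to $p_\nu$ by at least $(V-1)t-W_{l+1}\ge2\rho$, so $L_{\nu+1}\le L_\nu-\rho$. At most $4R/\rho\le12M^4s^3$ such steps can occur in succession. □

The next lemma shows that every earlier position traps the point for as long as it remains near $K$.

**Lemma 4.2** *Let $y$ be the position at a moment when $J>l$. As long as $d(y,K)\le\beta\rho_l$, at most two further blocks of level $l$ begin.*

*Proof* Write $\rho=\rho_l$. All statements refer to the time during which $d(y,K)\le\beta\rho$.

A reset of level $l$ that starts within $M\rho/2$ of $y$ cannot end, because its first hold has radius at least $M\rho$. We show that the next block is either such a reset or a stroke that cannot be completed.

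*Case 1: $y$ is visited in a gap or in a reset of level $l$.* Suppose that $y$ is visited in a hold of this reset, of radius $R$. If the hold returns, Lemma 2.2 gives $\|x-y\|<R/10$, since $\beta\rho\le\varepsilon R$. A following hold of radius $R/2$ centred at $x$ could then not return. So the reset can end only if $R\le\rho/10$, and in that event $\|x-y\|<\rho/100$.

By Lemma 4.1(i), in either situation the next block starts at a point $b$ with $\|b-y\|\le\rho/50$. If it is a stroke, then while its leg is valid, (9) gives
$$d(b+\rho v,K)\le(1/50+\beta+2\tau)\rho<(1-\varepsilon)\rho .$$
By Lemma 3.2(ii), this stroke cannot be completed.

*Case 2: $y$ is visited in a stroke of level $l$.* If the next block is a reset, it starts within $5(V+1)\rho$ of $y$. Suppose that it is a stroke. By Lemma 4.1(ii), the first stroke was completed, and both have the same leg and the same $v$.

Let $t_y$ be the clock of the first stroke when $y$ was visited, and put $t'=(\rho-t_y)_+$ and $y'=y+t'v$. By (7) and (11), both $y'$ and the final position $x$ of that stroke lie in $B(q,(1+\varepsilon)\rho)$. At its end,
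$$d(y',K)\le(\beta+2\tau)\rho\le\varepsilon\rho,\qquad d(q,K)>(1-\varepsilon)\rho .$$
Lemma 2.2 with $R=(1+\varepsilon)\rho$ gives $\|x-y'\|<(1+\varepsilon)\rho/10$. Hence the second stroke starts at a point $b$ with $\|b-y'\|\le\rho/5$. While the leg is valid, (9) gives
$$d(b+\rho v,K)\le\rho/5+d\big(y+(t'+\rho)v,K\big)\le(1/5+\beta+4\tau)\rho<(1-\varepsilon)\rho .$$
So this stroke cannot be completed either.

In both cases, if the new stroke is abandoned, the following block is a reset. It starts within $7(V+1)\rho\le M\rho/2$ of $y$, and so cannot end. □

**Theorem 4.1** *In a uniformly convex Banach space there are constants $\Lambda_0,A_0,A_1$, depending only on $\delta$, with the following properties.*

(i) *Algorithm 3.2 is $\Lambda_0$-stable.*

(ii) *If $K_\infty=\bigcap_kK_k\ne\emptyset$, then $x^k$ converges strongly to a point of $K_\infty$.*

(iii) *If $K_\infty\ne\emptyset$, then for every $m$ and $0<\theta\le1$, at most $A_0\theta^{-A_1}$ indices $k\ge m$ satisfy $d(x^k,K_{k+1})>\theta\,d(x^m,K_\infty)$.*

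*Proof* Rounds with $x^k\in K_{k+1}$ change nothing and can be discarded. Thus we assume that $x^k\notin K_{k+1}$ in every round.

(i) Let $m<n$ and $d=d(x^m,K_n)$. Choose $l$ with $\beta\rho_{l+1}<d\le\beta\rho_l$. From the start of round $m+1$ we have $\beta\rho_J<d(x^m,K_{m+1})\le d$, so $J>l$. Apply Lemma 4.2 to $y=x^m$. Up to the output of $x^n$, the execution meets at most five periods of level $l$. By Lemma 4.1(i),
$$\|x^n-x^m\|\le60M^4\rho_l\le\Lambda_0d,\qquad\Lambda_0=60M^4s^3/\beta .$$

(ii) Choose $l$ in the same way for $d=d(x^m,K_\infty)$. Now at most five periods of level $l$ are met in the whole remaining execution. No block of level $j+1$ occurs while $J\le j$. Hence Lemma 4.1(iii) shows that at most $5(3N_1)^i$ periods of level $l+i$ are met.

If there are infinitely many rounds, then $J\to\infty$, and for every $i$ the execution eventually stays in one period of level $l+i$. By Lemma 4.1(i), the outputs form a Cauchy sequence. Its limit belongs to every $K_k$.

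(iii) Take the least $i\ge0$ with $12M^4\rho_{l+i}\le\theta d$. Then $i\le c(1+\log(1/\theta))$ for a constant $c$. In all but at most $i$ of the remaining rounds, $J>l+i$. If such a round has $d(x^k,K_{k+1})>\theta d$, then $\|x^{k+1}-x^k\|>12M^4\rho_{l+i}$, so a new period of level $l+i$ begins in it. The number of indices in question is therefore at most $i+5(3N_1)^i$. □

**Theorem 4.2** *Let $\mathbb B$ be uniformly convex, let $T$ be continuous, and let $S_D\ne\emptyset$. Then the iterates of Algorithm 3.1 converge strongly to some $\bar x\in S$ and satisfy (2) with $\Lambda=\Lambda_0+1$. Moreover,*
$$\|x^m-\bar x\|\le\Lambda_0\,d(x^m,S_D)\quad\text{for all }m.$$

*Proof* Since $S_D\subset K_n$, both estimates follow from (3) once the limit exists. If the algorithm stops, the last iterate is a solution. Otherwise $x^k\to\bar x\in C$ by Theorem 4.1, and
$$d(x^k,H_k)\le\|x^{k+1}-x^k\|\to0 .$$

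Suppose that $\bar x\notin S$. Then there is $w\in C$ with $\|w-\bar x\|<1$ and $\langle T(\bar x),\bar x-w\rangle>0$. Hence $r_k\ge r>0$ for large $k$. On some ball around $\bar x$, the oscillation of $T$ is at most $\sigma r$, so the numbers $\alpha_k$ are bounded away from zero. Since $T(x^k)\to T(\bar x)$, this contradicts (4). □

**Corollary 4.1** *In Theorem 4.2, suppose also that $C=\mathbb B$, that $T$ is Lipschitz continuous, and that $\|T(x)\|_*\ge c\,d(x,S_D)$ for some $c>0$ and all $x$. Then the convergence is R-linear.*

*Proof* Here $r_k=\|T(x^k)\|_*$ is bounded, and $\alpha_k\ge\min\{1,\gamma\sigma r_k/\mathrm{Lip}(T)\}$. By (4), there is $c'\in(0,1]$ such that $d(x^k,K_{k+1})\ge c'd(x^k,K_\infty)$ for all $k$. Theorem 4.1(iii) with $\theta=c'/2$ shows that, from any index $m$, the distance to $K_\infty$ is halved within a fixed number of iterations. Finally, (3) gives $\|x^n-\bar x\|\le2\Lambda_0d(x^k,K_\infty)$ for $n\ge k$. □

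## 5 The necessity of superreflexivity

**Theorem 5.1** *Suppose that $\mathbb B$ is not superreflexive, and let $\Lambda_0\ge1$. There are a finite-dimensional subspace $F$ and a point $x^0\in F$ such that every selection rule starting from $x^0\in K_0=F$ violates (3) on some finite sequence of polyhedra.*

*Proof* Take $e_0,\dots,e_n$ from Lemma 2.1, with $n$ to be chosen, and let $F$ be their span. For an interval $I$ of indices, let $\mu_I(x)$ be the sum of the coordinates of $x\in F$ with indices in $I$. Lemma 2.1 gives $|\mu_I(x)|\le4\|x\|$. Call $h=\mu_{\{0\}}$ the *height*.

Put $x^0=e_1$, and suppose that the rule obeys (3). Let $\eta=1/(200\Lambda_0)$, choose an integer $N$ with $N\eta>8\Lambda_0$, and put
$$\omega_r=\tfrac12(6N)^{r-N}\quad(0\le r\le N),\qquad\zeta=\omega_0/50 .$$
For a finite set $U$ of points with nonnegative coordinates and an interval $I\subset\{1,\dots,n\}$, write
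$$K(U,I)=\operatorname{conv}\big(U\cup\{e_i:i\in I\}\big)+\mathbb R_+e_0 .$$
The pair $(U,I)$ is *admissible* if $\mu_I\le\zeta$ on $U$ and $K(U,I)$ lies in the current set.

*Claim.* Let $0\le r\le N$ and $n'\ge1$. Suppose that $(U,I)$ is admissible and that $|I|$ is large enough in terms of $n'$ and $\Lambda_0$. Then finitely many rounds lead to a set $K\subset K(U,I)$ and a position $x$ such that:

(a) $K\supset K(U,I')$ for an interval $I'\subset I$ with $|I'|\ge n'$;

(b) $x=(1-\omega)a+\omega b+\lambda e_0$, where $a\in\operatorname{conv}U$, $b\in K\cap K(\emptyset,I)$, $0\le\omega\le1$ and $\lambda\ge0$;

(c) either $\omega\le\omega_r$ or $h(b)\ge r\eta$.

If $U=\emptyset$, then $\omega=1$ and the term containing $a$ is absent.

For $r=0$ it suffices to reveal $K(U,I)$. Assume the claim for some $r<N$. Reveal $K(U,I)$, which gives (a) and (b), and repeat the following operation as long as $\omega>\omega_{r+1}$ and $h(b)<(r+1)\eta$.

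Since $\mu_I(b)=1$, the current interval $I'$ has a subinterval $I''$ with $|I''|\ge\lfloor\zeta|I'|\rfloor$ and $\mu_{I''}(b)\le\zeta$. The pair $(U\cup\{b+\eta e_0\},I'')$ is admissible. Apply the claim for $r$ to it. The resulting position has the form
$$x'=(1-\omega^+)a'+\omega''(b+\eta e_0)+\omega'b'+\lambda'e_0,\qquad\omega^+=\omega'+\omega'',$$
where $a'\in\operatorname{conv}U$, $b'\in K(\emptyset,I'')$ and $\omega'h(b')\ge r\eta(\omega'-\omega_r)$. Both $b'$ and $b+\eta e_0$ belong to the new set.

The new set also contains $x+\omega\eta e_0$, so (3) gives $\|x'-x\|\le\omega/200$. Using $\zeta\le\omega/50$, we obtain
$$\omega^+\ge\mu_I(x')-\zeta\ge\omega-\frac\omega{25},\qquad\omega'\le\mu_{I''}(x')\le\zeta+\frac\omega{50}\le\frac\omega{25}.$$
Thus (b) holds again, with weight $\omega^+$ and the point $b^+=(\omega''(b+\eta e_0)+\omega'b')/\omega^+$. Its height satisfies
$$h(b^+)\ge h(b)+\eta-\frac{\omega'\,(h(b)+\eta-r\eta)+r\eta\omega_r}{\omega^+}\ge h(b)+\eta-\frac\eta6-\frac\eta3=h(b)+\frac\eta2 .$$
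The operation is therefore repeated at most $2(r+1)$ times. Because this number is bounded, (a) holds at the end if $|I|$ was large enough. The claim follows.

Apply the claim with $r=N$, $U=\emptyset$, $I=\{1,\dots,n\}$, $n'=1$ and $n$ large. The final position has $h(x)\ge N\eta$, while the final set contains some $e_i$. Hence
$$N\eta\le h(x-x^0)\le4\|x-x^0\|\le4\Lambda_0\|e_i-e_1\|\le8\Lambda_0,$$
a contradiction. □

*Proof of Theorem 1.1* Lemma 2.1 and Theorem 4.2 give (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that (iii) holds with constant $\Lambda$ and that $\mathbb B$ is not superreflexive. Take $F$ and $x^0$ from Theorem 5.1 for $\Lambda_0=2\Lambda+1$. We turn the method into a $\Lambda_0$-stable selection rule for polyhedra in $F$.

*A family of problems.* Choose a unit vector $e\notin F$ and put $C=F\oplus\mathbb Re$. Choose a bounded linear map $\pi:\mathbb B\to F$ and $\psi\in\mathbb B^*$ such that $x=\pi x+\psi(x)e$ on $C$. For an affine function put $\|\ell\|=|\ell(0)|+\|\ell'\|_*$. Given countably many affine functions with $\sum_i\|\ell_i\|\le1$, define
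$$f(x)=\min_{\vartheta\ge0}\frac12\Big(\vartheta^2+\sum_i(\ell_i(x)-\vartheta)_+^2\Big).$$
This is the Moreau envelope in $\ell^2$ of $w\mapsto\frac12\|w_+\|_\infty^2$, composed with $x\mapsto(\ell_i(x))_i$. So $f$ is convex, with the 1-Lipschitz derivative
$$T(x)=\sum_i(\ell_i(x)-\vartheta(x))_+\,\ell_i',\qquad\text{where }\ \vartheta(x)=\sum_i(\ell_i(x)-\vartheta(x))_+ .$$
If all $\ell_i(x)\le0$, then $f(x)=0$. Otherwise $f(x)$ and $\vartheta(x)$ are positive. Adding or deleting functions with $\ell(x)\le\vartheta(x)$ changes none of $\vartheta(x)$, $f(x)$ and $T(x)$.

Enumerate the rationals as $\xi_1,\xi_2,\dots$, and fix $c_i>0$ with $\sum_i c_i\|\psi-\xi_i\|\le1/2$. An *instance* $(a,\mathcal L)$, with $a$ irrational, uses the functions
$$c_i\operatorname{sgn}(\xi_i-a)(\psi-\xi_i),\qquad i\ge1,$$
together with a finite family $\mathcal L$ of total norm less than $1/2$. The members of $\mathcal L$ are affine functions of $\pi x$ whose inequalities $\ell\le0$ describe a nonempty polyhedron $K\subset F$. For this instance, $S=S_D=K+ae$.

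*Hiding the solutions.* If $\psi(y)\ne a$, then $\vartheta(y)>0$, and only finitely many $i$ satisfy $c_i|\psi(y)-\xi_i|>\vartheta(y)$. Hence the answer to a query at $y$ is unchanged when $a$ is moved slightly and functions of sufficiently small norm are added to $\mathcal L$.

Call $a$ *good* for $\mathcal L$ if the method never queries a point with $\psi(y)=a$ on this instance. Suppose that the first such query is the $\nu$th. For all nearby irrational $a'\ne a$, the first $\nu$ queries are the same, and the $\nu$th has $\psi(y)\ne a'$. So, for each $\nu$, the exceptional values of $a$ form a discrete set. Thus all but countably many $a$ are good.

*The selection rule.* Start with $u_0=x^0$, $a_0=0$ and $\mathcal L_0=\emptyset$. If a revealed polyhedron $K$ contains the current position $u_m$, stay there. Otherwise put $d_m=d(u_m,K)>0$. Choose an iterate $x^{k_m}$ of the run on $(a_m,\mathcal L_m)$ with
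$$\|x^{k_m}-u_m-a_me\|\le d_m/2 .$$
For $m=0$, simply take $k_0=0$.

Require of all later instances that their parameter be within $d_m/2$ of $a_m$, and that the changes to $(a_m,\mathcal L_m)$ be too small to alter the finitely many answers that determine $x^{k_m}$. At any time these requirements are finitely many open conditions. We can therefore obtain $\mathcal L_{m+1}$ by adding the inequalities of $K$, scaled to be small, and then choose a good $a_{m+1}$ close to $a_m$. The run on the new instance converges to a point $u_{m+1}+a_{m+1}e$ with $u_{m+1}\in K$. Move to $u_{m+1}$.

Suppose that the current position is $u_n$, that $m<n$, and that $z$ belongs to the current polyhedron. The run on the $n$th instance passes through $x^{k_m}$, and $z+a_ne$ solves that instance. By (2),
$$\|u_n-z\|\le\Lambda\|x^{k_m}-z-a_ne\|\le\Lambda(\|u_m-z\|+d_m)\le2\Lambda\|u_m-z\| .$$
Hence the rule is $(2\Lambda+1)$-stable, contrary to Theorem 5.1. □

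## 6 Conclusion

For continuous variational inequalities with a dual solution, a deterministic method can combine strong convergence with Fejér monotonicity in norm, up to a constant depending only on the space, exactly when the space is superreflexive. The algorithm establishes what is possible and is not intended for computation: it keeps every cut and may use many auxiliary projections per iteration. We have not determined the best constant in $L^p$, whether bounded memory suffices, or whether the converse extends to randomized methods.
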